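# The sharp exponent between total variation and Hellinger distance for subgaussian Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Polyanskiy and Wu asked for the tight logarithmic factors relating the Hellinger, total variation (TV) and $L_2$ distances between Gaussian mixtures. We show that for $K$-subgaussian mixing distributions, in any fixed dimension, the gap between Hellinger and the other two is polynomial. The largest Hellinger distance compatible with TV or $L_2$ distance $\epsilon$ is $\epsilon^{\alpha(K)+o(1)}$, where $\alpha(K)\in[\frac12,1)$ is the value of an extremal problem for subharmonic functions in the plane. The trivial exponent $\frac12$ is optimal exactly when $K\ge1$, and $\alpha(K)-\frac12\sim\frac\pi4(1-K)^2/\log\frac1{1-K}$ as $K\uparrow1$. Between TV and $L_2$ the gap is logarithmic. We determine it in both directions, up to a factor $1+o(1)$, for bounded and for subgaussian mixing distributions. As consequences, we find the minimax Hellinger exponent under $\epsilon$-contamination when $n\ge\epsilon^{-2}$, and we construct one-dimensional subgaussian classes with equivalent metric entropies whose minimax TV risks differ polynomially.

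## 1. Introduction

Let $\varphi$ be the standard normal density on $\mathbb R^d$. The Gaussian mixture with mixing distribution $\mu$ is
$$f_\mu(x)=\int\varphi(x-\theta)\,\mu(d\theta).$$
We compare such densities in the distances $H(f,g)=\|\sqrt f-\sqrt g\|_2$, $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$ and $\|f-g\|_2$. Arbitrary densities satisfy
$$\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}},$$
and the question is how much the mixture structure improves on this.

Jia, Polyanskiy and Wu (2023) proved that $\mathrm{KL}\asymp H^2$ in fixed dimension when the mixing distributions are bounded, or $K$-subgaussian with $K<1$. They showed that this fails for $K>1$, and they used the comparison to express Hellinger and KL minimax rates through metric entropy. On the line they also proved
$$\mathrm{TV}\lesssim\|f-g\|_2\log^{1/4}\frac1{\|f-g\|_2},\qquad \|f-g\|_2\lesssim\mathrm{TV}\,\log^{1/4}\frac1{\mathrm{TV}}\tag{1}$$
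at small distances. The first bound is for bounded mixing distributions and the second for arbitrary ones.

Much of their list of open problems has since been settled for bounded mixing distributions. Lee and Ma (2026) made the KL comparison dimension-free, and Chen and Wu (2026) found the minimax Hellinger rate on the line. Closest to our work, Jung and Gao (2026) disproved $H\asymp\mathrm{TV}$. They showed that in fixed dimension the worst case is $H=\mathrm{TV}^{1-\Theta(1/\log\log(1/\mathrm{TV}))}$. They deduced rates under Huber contamination, and an entropic description of TV rates up to factors $n^{o(1)}$. The last question on the list asks for the tight logarithmic factors among $L_2$, $H$ and TV, and it is motivated there by minimax rates for subgaussian mixing distributions. To our knowledge, neither the subgaussian comparison nor the sharpness of (1) was known.

We answer both. For every $K>0$ we construct subgaussian pairs whose Hellinger distance is polynomially larger than their TV and $L_2$ distances, and we prove that the exponent attained is the best possible. It is given by a variational formula that does not involve $d$. We do not evaluate this formula in closed form for $K<1$, but we locate its phase transition and find its asymptotics at both ends of $(0,1)$. As for (1), the first bound can be improved by exactly a factor of order $(\log\log)^{1/4}$, and the order of the second cannot be improved.

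Several of our tools have been used before. Hermite perturbations of a Gaussian prior are due to Kim (2014); see also Kim and Guntuboyina (2022) and Polyanskiy and Wu (2021). Do and Dao (2026) use Mehler's formula to recover subgaussian mixtures from moments. Jung and Gao (2026) combine Hermite truncation with restricted-range and Nikolskii inequalities, and Appendix A follows that plan. Complex interpolation was used to bound statistical moduli of continuity by Polyanskiy, Suresh and Wu (2017), among others. Producing entire functions from subharmonic ones by the $\bar\partial$ method is classical (Hörmander, 1990).

The new difficulty is the denominator in $H^2\asymp\int(f-g)^2/(f+g)$. The distant components that create the cancellation in $f-g$ also inflate $f+g$ by a polynomial factor. We encode this trade-off as a constraint along a vertical line in the complex plane.

**Notation.** The centered Euclidean ball of radius $r$ is $B_2(r)$, and $V_d$ is the volume of $B_2(1)$. As in Jia et al. (2023), $\mu$ is *$K$-subgaussian* if $\mu(\|\theta\|>t)\le e^{-t^2/2K^2}$ for all $t\ge0$. The classes $\mathcal P_{sub}(K)$, $\mathcal P_{com}(M)$ and $\mathcal P_{all}$ consist of the mixtures whose mixing distribution is $K$-subgaussian, supported on $B_2(M)$, or arbitrary. Throughout,
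$$L=\log\frac1\epsilon,\qquad\rho=\frac{K^2}{1+K^2},\qquad s=\sqrt{1+K^2},\qquad\tau=\operatorname{artanh}\frac1s .$$
We write $s',\tau'$ for the same quantities at $K'$. We also use $f_m$ for signed measures $m$, and $\hat g(\omega)=\int g(x)e^{-i\langle\omega,x\rangle}dx$. Constants may depend on $d,K,M$ and on auxiliary parameters fixed before $\epsilon\to0$.

**Organization.** The results are stated in Section 2. Section 3 gives an explicit example with a polynomial gap. Section 4 proves the variational formula, and Section 5 analyzes the transition at $K=1$. The statistical consequences are proved in Section 6, and the comparison of TV with $L_2$ in Appendix A.

## 2. Main Results

We first define the exponent.

**Definition 1.** Let $v$ be subharmonic on $\mathbb C$ and let $x_0,c\ge0$. The triple $(v,x_0,c)$ is *admissible* if

- (A1) $v(z)\le\rho(\operatorname{Re}z)^2/2$ for all $z\in\mathbb C$;
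- (A2) $v(x)\le x^2/2-1$ for all $x\in\mathbb R$;
- (A3) $v(z)\le c$ whenever $\operatorname{Re}z=x_0$.

Its *value* is $J=x_0^2/4+c/2-v(x_0)$. Let $\alpha(K)$ be the infimum of $J$ over admissible triples.

The function $v$ is a rescaled version of $\log|(f-g)/\varphi|$. The three conditions express, in order, the tail assumption, the smallness of $f-g$, and the size of $f+g$ at one point. Averaging (A2) and (A3) at $x_0$ gives $\alpha\ge\frac12$, and the triple $(-1,0,0)$ gives $\alpha\le1$.

**Theorem 2.** Fix $d\ge1$ and $K>0$. As $\epsilon\to0$,
$$\sup\{H(f,g):f,g\in\mathcal P_{sub}(K),\ \mathrm{TV}(f,g)\le\epsilon\}=\epsilon^{\alpha(K)+o(1)}.$$
The same holds with $\|f-g\|_2$ in place of $\mathrm{TV}(f,g)$.

Jia et al. (2023) show that $H^2\le\mathrm{KL}\lesssim H^2\log(4/H^2)$ for every $K$. Hence $2\alpha(K)$ is also the sharp exponent in the reverse Pinsker inequality on $\mathcal P_{sub}(K)$.

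The exponent has a phase transition at the same point as the comparison $\mathrm{KL}\asymp H^2$.

**Theorem 3.** We have $\alpha(K)=\frac12$ for $K\ge1$ and $\alpha(K)>\frac12$ for $K<1$. As $K\uparrow1$,
$$\alpha(K)=\frac12+\Big(\frac\pi4+o(1)\Big)\frac{(1-K)^2}{\log\frac1{1-K}}.$$

**Remark.** The counterexample of Jia et al. (2023) moves a small mass to one distant atom. It corresponds to the affine function $v(z)=\sqrt2K\operatorname{Re}z-K^2-1$. With $c=0$ and $x_0$ the real zero of $v$, its value is $\frac12+(1-K^2)^2/(8K^2)$. As $K\uparrow1$, the excess over $\frac12$ is too large by a logarithmic factor. Our construction gains this factor by using about $\log\frac1{1-K}$ scales at once.

When one density is the Gaussian $\mathcal N(0,1+K^2)$, the exponent has a closed form. Put
$$\beta(K)=1-\frac{\operatorname{artanh}(1/(2s))}{\operatorname{artanh}(1/s)}<1.$$

**Theorem 4.** Let $d=1$, $K>0$, and let $g_*$ be the density of $\mathcal N(0,1+K^2)$. Then
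$$\sup\{H(f,g_*):f\in\mathcal P_{sub}(K),\ \mathrm{TV}(f,g_*)\le\epsilon\}=\epsilon^{\beta(K)+o(1)}.$$
Moreover, $\alpha(K)\le\beta(K)$ for all $K$, and $\alpha(K)\ge1-\operatorname{artanh}(s/2)/\operatorname{artanh}(1/s)$ for $K<1$. In particular, $1-\alpha(K)\sim\log3/(2\log\frac1K)$ as $K\downarrow0$.

For TV and $L_2$ we obtain the leading constants. Define the mean-zero Nikolskii constant
$$A_d=\sup\Big\{\frac{\|g\|_2}{\|g\|_1}:\ 0\ne g\in L_1(\mathbb R^d)\text{ real},\ \operatorname{supp}\hat g\subset B_2(1),\ \int g=0\Big\}.$$
By Plancherel's theorem, $0<A_d^2\le V_d/(2\pi)^d$.

**Theorem 5.** Fix $d\ge1$ and $M,K>0$. Let the suprema below run over $f,g\in\mathcal P$ with $\|f-g\|_2=\epsilon$. As $\epsilon\to0$,
$$\sup\frac{\|f-g\|_1}{\|f-g\|_2}\sim\sqrt{V_d}\;r_1^{d/2},\qquad\sup\frac{\|f-g\|_2}{\|f-g\|_1}\sim A_d\,r_2^{d/2},$$
with the following radii. For $\mathcal P_{all}$ only the second statement is claimed.

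| $\mathcal P$ | $r_1^2$ | $r_2^2$ |
|---|---|---|
| $\mathcal P_{com}(M)$ | $4L/\log L$ | $4L/\log L$ |
| $\mathcal P_{sub}(K)$ | $2sL/\tau$ | $2L/(s\tau)$ |
| $\mathcal P_{all}$ | n/a | $2L$ |

We turn to statistical consequences. For bounded mixing distributions and large samples, the squared Hellinger cost of $\epsilon$-contamination is $\epsilon^{2-o(1)}$ (Jung and Gao, 2026). With subgaussian tails it is polynomially larger.

**Corollary 6.** Fix $d$ and $K$. Let $X_1,\dots,X_n$ be iid from $(1-\epsilon)f+\epsilon Q$, where $f\in\mathcal P_{sub}(K)$ and $Q$ is arbitrary. As $\epsilon\to0$, uniformly in $n\ge\epsilon^{-2}$,
$$\inf_{\hat f}\sup_{f,Q}\mathbb E\,H^2(f,\hat f)=\epsilon^{2\alpha(K)+o(1)}.$$

Without contamination, write $R_{\mathrm{TV},n}(\mathcal P)=\inf_{\hat f}\sup_{f\in\mathcal P}\mathbb E\,\mathrm{TV}(f,\hat f)$.

**Corollary 7.** Let $d=1$ and $K>0$. There are Hellinger-compact classes $\mathcal P,\mathcal P',\mathcal P''\subset\mathcal P_{sub}(K)$ such that $\mathcal P$ is bi-Lipschitz equivalent to $\mathcal P'$ under TV and to $\mathcal P''$ under $H$, while
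$$R_{\mathrm{TV},n}(\mathcal P)=n^{-\frac1{2\beta(K)}+o(1)},\qquad R_{\mathrm{TV},n}(\mathcal P'),\ R_{\mathrm{TV},n}(\mathcal P'')\gtrsim n^{-1/2}.$$

Bi-Lipschitz classes have the same covering numbers up to a constant rescaling of the radius. So neither the TV entropy alone nor the Hellinger entropy alone determines the TV rate up to $n^{o(1)}$, however small $K$ is.

Three questions remain open.

1. **Closed form.** Can $\alpha(K)$ be evaluated for $0<K<1$?
2. **Growing dimension.** The $o(1)$ in Theorem 2 depends on $d$. What is the exponent if the supremum also runs over $d$?
3. **Smaller samples.** What replaces Corollary 6 when $n\ll\epsilon^{-2}$?

## 3. Proof of Theorem 4

Let $h_k$, $k\in\mathbb N_0^d$, be the orthonormal Hermite functions, and let $|k|=\sum_ik_i$. They are products of the one-dimensional functions generated by
$$\Gamma(x,w)=\sum_kh_k(x)\frac{w^k}{\sqrt{k!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xw-w^2/2}.$$
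They are eigenfunctions of the Fourier transform and satisfy $(-\nabla^2+\|x\|^2)h_k=(2|k|+d)h_k$. On the line, $|h_k|\le\pi^{-1/4}$ (Indritz, 1961) and $\|h_k\|_1\asymp(1+k)^{1/4}$ (Thangavelu, 1993, Lemma 1.5.2). Mehler's formula states that for $u>0$,
$$\sum_ke^{-2u|k|}h_k(x)^2=\big(\pi(1-e^{-4u})\big)^{-d/2}e^{-\|x\|^2\tanh u}.\tag{2}$$

**Lemma 8.** For every multi-index $k$,
$$\int\varphi(x-\theta)h_k(x/\sqrt s)\,dx=\Big(\frac s{s+1}\Big)^{d/2}e^{-\tau|k|}e^{\|\theta\|^2/2K^2}h_k(\sqrt s\,\theta/K),\tag{3}$$
$$\int\varphi(x-\theta)e^{-\|\theta\|^2/2K^2}h_k(\sqrt s\,\theta/K)\,d\theta=\Big(\frac{s-1}s\Big)^{d/2}e^{-\tau|k|}h_k(x/\sqrt s),\tag{4}$$
$$\int\varphi(x-\theta)h_k(x)\,dx=(4\pi)^{-d/4}e^{-\|\theta\|^2/4}\frac{\theta^k}{\sqrt{2^{|k|}k!}}.\tag{5}$$
For $d=1$ and fixed $0<\lambda<1$,
$$\int h_k(x)^2e^{\lambda x^2}dx\asymp(1+k)^{-1/2}e^{2k\operatorname{artanh}\lambda}.\tag{6}$$

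*Proof.* It suffices to take $d=1$. Put
$$\Gamma_t(x,w)=\pi^{-1/4}\exp\Big(-\frac{(x-\sqrt{2s}\,w)^2}{2t}+\frac{w^2}2\Big),$$
so that $\varphi*\Gamma_t=\sqrt{t/(t+1)}\,\Gamma_{t+1}$. We have $\Gamma_s(x,w)=\Gamma(x/\sqrt s,w)$. Since $K^2=s^2-1$ and $e^{-2\tau}=\frac{s-1}{s+1}$, we also have
$$\Gamma_{s+1}(\theta,w)=e^{\theta^2/2K^2}\Gamma(\sqrt s\,\theta/K,e^{-\tau}w),\qquad\Gamma_{s-1}(\theta,e^{-\tau}w)=e^{-\theta^2/2K^2}\Gamma(\sqrt s\,\theta/K,w).$$
Comparing coefficients of $w^k$ gives (3) and (4). The convolution identity with $s=t=1$ gives (5).

By (2), the integrals in (6) have generating function $[(1-\lambda)(1-r)(1-r\frac{1+\lambda}{1-\lambda})]^{-1/2}$. The coefficient of $r^j$ in $(1-r)^{-1/2}$ is of order $(1+j)^{-1/2}$, and multiplying the two series gives (6). ∎

If $\mu$ is $K$-subgaussian and $K'>K$, then $\int e^{\|\theta\|^2/2K'^2}d\mu\le C$. So (3), applied at $K'$, yields
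$$\Big|\int f(x)h_k(x/\sqrt{s'})\,dx\Big|\le Ce^{-\tau'|k|}\qquad\text{for all }f\in\mathcal P_{sub}(K).\tag{7}$$

*Proof of Theorem 4.* For odd $N$, let $\mu_N$ have density $1+h_N(\sqrt s\,\theta/K)$ with respect to $\mathcal N(0,K^2)$. The perturbation is odd and smaller than one. Thus $\mu_N$ is a probability measure under which $|\theta|$ has the same law as under $\mathcal N(0,K^2)$, and both measures are $K$-subgaussian.

Write $p_N=f_{\mu_N}$. By (4), for a constant $c_K>0$,
$$p_N-g_*=c_Ke^{-\tau N}h_N(\cdot/\sqrt s),\qquad|p_N/g_*-1|\le\pi^{-1/4}<1.\tag{8}$$
Hence $H^2(p_N,g_*)\asymp\int(p_N-g_*)^2/g_*$, and (6) with $\lambda=1/(2s)$ gives
$$\mathrm{TV}(p_N,g_*)\asymp N^{1/4}e^{-\tau N},\qquad H(p_N,g_*)\asymp N^{-1/4}e^{-\beta\tau N}.\tag{9}$$
The first odd $N$ with $\mathrm{TV}\le\epsilon$ gives the lower bound $\epsilon^{\beta+o(1)}$. By Theorem 2, $\alpha\le\beta$.

Conversely, let $f,g\in\mathcal P_{sub}(K)$ have $\mathrm{TV}\le\epsilon$, and fix $K'>K$. By (7), the coefficients of $f-g$ in the basis $h_k(\cdot/\sqrt{s'})$ are $O(\min\{\epsilon,e^{-\tau'k}\})$. Suppose that $\lambda>0$ and $u=\operatorname{artanh}(\lambda s')<\tau'$. Then (6) gives
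$$\Big(\int(f-g)^2e^{\lambda x^2}dx\Big)^{1/2}\lesssim\sum_k\min\{\epsilon,e^{-\tau'k}\}e^{uk}\lesssim\epsilon^{1-u/\tau'}.$$
We combine this with $H^2\le\int(f-g)^2/g$. For $g=g_*$, take $\lambda=1/(2s^2)$ and let $K'\downarrow K$ to get $H\le\epsilon^{\beta+o(1)}$.

A general $K$-subgaussian law gives mass at least $1-e^{-1/2}$ to $B_2(K)$. Therefore, in any dimension,
$$g(x)\gtrsim\varphi(x)e^{-K\|x\|}\qquad\text{for all }g\in\mathcal P_{sub}(K),\tag{10}$$
and $1/g\lesssim e^{\lambda x^2}$ for any $\lambda>\frac12$. When $K<1$ we have $s/2<1/s$, so we may let $\lambda\downarrow\frac12$ and $K'\downarrow K$. Theorem 2 then gives the lower bound on $\alpha$. Finally, as $K\downarrow0$ we have $s\to1$ and $\tau\sim\log\frac1K$, and $\operatorname{artanh}\frac12=\frac12\log3$. ∎

## 4. Proof of Theorem 2

We use the inequalities $\frac12\int\frac{(f-g)^2}{f+g}\le H^2(f,g)\le\int\frac{(f-g)^2}{f+g}$.

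### 4.1 The inequality

Let $f=f_\mu$ and $g=f_\nu$ belong to $\mathcal P_{sub}(K)$, and suppose that $\mathrm{TV}(f,g)\le\epsilon$ or $\|f-g\|_2\le\epsilon$. We have $|\hat f-\hat g|\le2e^{-\|\omega\|^2/2}$. Splitting the Fourier inversion integral at $\|\omega\|=2\sqrt L$ gives $\|f-g\|_\infty\lesssim L^{d/2}\epsilon$ in either case.

Let $m$ be the restriction of $\mu-\nu$ to $B_2(2K\sqrt L)$. The discarded mass is at most $2\epsilon^2$, so $\|f_m\|_\infty\lesssim L^{d/2}\epsilon$. Both $|f_m|$ and $|f-g-f_m|$ are at most $f+g$. Also, for a large constant $C$, the mass of $f+g$ outside $B_2(C\sqrt L)$ is $O(\epsilon^2)$. Hence
$$H^2(f,g)\le2\int_{B_2(C\sqrt L)}\frac{f_m^2}{f+g}+O(\epsilon^2).\tag{11}$$

Fix a point $x=\sqrt L\,x_0\mathbf e$ of this ball, with $\|\mathbf e\|=1$ and $x_0\ge0$. Consider the entire function
$$F(z)=\int e^{z\langle\mathbf e,\theta\rangle-\|\theta\|^2/2}\,m(d\theta),$$
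which satisfies $f_m(t\mathbf e)=\varphi(t\mathbf e)F(t)$ for real $t$. The tail condition gives $\int e^{\|\theta\|^2/2K^2}d|m|\le2+4L$, and $1/\rho=1+1/K^2$. So, for some $1\le A=O(L^d)$,
$$|F(z)|\le Ae^{\rho(\operatorname{Re}z)^2/2}\quad(z\in\mathbb C),\qquad|F(t)|\le Ae^{t^2/2-L}\quad(t\in\mathbb R).$$
On the line $\operatorname{Re}z=\|x\|$, the triangle inequality gives $|F(z)|\le S:=(f+g)(x)/\varphi(x)$.

Unless $F\equiv0$, it follows that $x_0$ forms an admissible triple with
$$v(z)=\frac1L\log\frac{|F(\sqrt Lz)|}A,\qquad c=\frac1L\log\max\{S,1\}.$$
By (10), $S\ge e^{Lc-O(\sqrt L)}$. Therefore, uniformly in $x$,
$$\frac{f_m(x)^2}{(f+g)(x)}=\frac{\varphi(x)F(\|x\|)^2}S\le e^{L(2v(x_0)-c-x_0^2/2)+O(\sqrt L)}\le e^{-2\alpha L+O(\sqrt L)}.$$
Since $\alpha\le1$, (11) gives $H\le\epsilon^\alpha e^{O(\sqrt L)}$.

### 4.2 The construction

To a signed measure $m$ with $\|m\|=|m|(\mathbb R^d)\le1$ we associate the probability measures
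$$\mu=m^++(1-\|m^+\|)\delta_0,\quad\nu=m^-+(1-\|m^-\|)\delta_0,\qquad f_\mu-f_\nu=f_m-\Big(\int f_m\Big)\varphi.\tag{12}$$
They are $K$-subgaussian if $|m|(\|\theta\|>t)\le e^{-t^2/2K^2}$ for all $t\ge0$.

We need the following case of Theorem 4.4.2 in Hörmander (1990). *If $\psi$ is smooth and subharmonic on $\mathbb C$, $q\in C_c^\infty(\mathbb C)$ and $z_0\in\mathbb C$, then $\bar\partial U=q$ has a smooth solution with*
$$\int|U|^2e^{-2\psi}(1+|z-z_0|^2)^{-2}\le\int|q|^2e^{-2\psi}.$$

Fix an admissible triple of finite value $J$. For all small $\epsilon$ we construct a pair with TV and $L_2$ distances at most $\epsilon$ and $H\ge\epsilon^{J+o(1)}$. We may take $d=1$, because placing the mixing distributions on a coordinate axis preserves $H$ and TV and decreases the $L_2$ distance. If $v(x_0)\le-1$, then $J\ge1$, and the pair $\delta_0$, $(1-\epsilon)\delta_0+\epsilon\delta_K$ suffices. So assume $v(x_0)>-1$.

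*Step 1: parameters.* Fix $\gamma\in(0,1)$ with $v(x_0)-2\gamma>-1$. Put $D=1+x_0^2/2-v(x_0)$, which is at least $2$ by (A2). Choose $R\ge2$ such that for all large $L$,
$$\int_{|\theta|>R\sqrt L}e^{-\theta^2/2K^2+3\sqrt L|\theta|+3L}d\theta\le e^{-DL}.\tag{13}$$
Then choose $r\in(0,1]$ so small that $2rR+2r^2\le\gamma$ and:

- (i) $v\le x^2/2-1+\gamma$ within distance $3r$ of each $x\in[-2R,2R]$;
- (ii) $v\le v(x_0)+\gamma$ within distance $3r$ of $x_0$;
- (iii) $v\le c+\gamma$ within distance $3r$ of the line $\operatorname{Re}z=x_0$.

Upper semicontinuity and compactness allow (i) and (ii). The three-lines theorem, with (A1) and (A3), allows (iii). Let $v^*(z)$ be the supremum of $v$ over the disc of radius $2r$ about $z$.

*Step 2: an entire function.* Convolve $v$ with a radial mollifier of radius $r$ to get a smooth subharmonic $\tilde v\ge v$. Put $\psi(z)=L\tilde v(z/\sqrt L)$ and $z_0=\sqrt Lx_0$. On the unit disc about $z_0$ we have $\psi=\psi(z_0)+O(\sqrt L)$.

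Let $\chi$ be a translate of a fixed cutoff, supported in this disc and equal to one near $z_0$. Apply Hörmander's theorem with $q=\bar\partial\chi/(z-z_0)$. Then $F_0=e^{\psi(z_0)}(\chi-(z-z_0)U)$ is entire, $F_0(z_0)=e^{\psi(z_0)}$, and
$$\int|F_0|^2e^{-2\psi}(1+|z-z_0|^2)^{-3}\le e^{O(\sqrt L)}.$$
Set $F(z)=F_0(z)\big(\frac{\sinh(z-z_0)}{z-z_0}\big)^5$. The value $F(z_0)$ is real and at least $e^{Lv(x_0)}$. For large $L$, the mean value inequality on unit discs gives
$$|F(x+iy)|\le\frac{e^{O(\sqrt L)+5|x|}}{(1+|y|)^2}\exp\Big(Lv^*\Big(\frac{x+iy}{\sqrt L}\Big)\Big).\tag{14}$$

*Step 3: the mixing distributions.* By (14) and Cauchy's theorem,
$$k(\theta)=\frac1{2\pi}\int F(x+iy)e^{-(x+iy)\theta}\,dy\tag{15}$$
does not depend on $x$. In particular $k$ decays faster than every exponential, and Fourier inversion gives $F(x)=\int e^{x\theta}k(\theta)\,d\theta$. Taking $x=\theta/\rho$ in (15) and using (A1), we get
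$$e^{\theta^2/2}|k(\theta)|\le\exp\Big(-\frac{\theta^2}{2K^2}+\Big(\frac5\rho+2r\sqrt L\Big)|\theta|+2r^2L+O(\sqrt L)\Big).\tag{16}$$
Define
$$m(d\theta)=e^{-2\gamma L}\,e^{\theta^2/2}\operatorname{Re}k(\theta)\,\mathbf 1\{|\theta|\le R\sqrt L\}\,d\theta.$$
By (16), the density of $|m|$ is at most $e^{-\gamma L+O(\sqrt L)}e^{-\theta^2/2K^2}$. Thus for large $L$ the measures $\mu,\nu$ in (12) are $K$-subgaussian. By (13) and (16),
$$\big|f_m(x)-e^{-2\gamma L}\varphi(x)\operatorname{Re}F(x)\big|\le e^{-(D+2\gamma)L}\qquad(x\in\mathbb R).\tag{17}$$

*Step 4: the TV and $L_2$ distances.* For $|x|\le2R\sqrt L$, the bounds (i), (14) and (17) give $|f_m(x)|\le e^{-(1+\gamma)L+O(\sqrt L)}$. On the complement, the $L_1$ and $L_\infty$ norms of $f_m$ are at most $e^{-R^2L/2}\le\epsilon^2$. By (12), $f_\mu-f_\nu$ is therefore $o(\epsilon)$ in $L_1$ and $L_\infty$, and hence in $L_2$.

*Step 5: the Hellinger distance.* By (ii) and (14), $|F|\le e^{L(v(x_0)+\gamma)+O(\sqrt L)}$ on the unit disc about $z_0$. Cauchy's estimate for $F'$ then gives $\operatorname{Re}F\ge\frac12e^{Lv(x_0)}$ on $I=[z_0,z_0+e^{-2\gamma L}]$. By (12), (17) and the choice of $\gamma$ and $D$,
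$$(f_\mu-f_\nu)(x)\ge\tfrac14\varphi(x)e^{L(v(x_0)-2\gamma)}\qquad(x\in I).$$
For $x\in I$, use (15) on the vertical line through $x$, together with (iii) and $c\ge0$. This gives
$$\frac{(f_\mu+f_\nu)(x)}{\varphi(x)}\le2+\int_{|\theta|\le R\sqrt L}e^{x\theta}|k(\theta)|\,d\theta\le e^{L(c+\gamma)+O(\sqrt L)}.$$
Integrating over $I$, we obtain $H^2(f_\mu,f_\nu)\ge e^{-(2J+7\gamma)L-O(\sqrt L)}$. Since $\gamma$ can be arbitrarily small and the triple was arbitrary, Theorem 2 follows. ∎

## 5. Proof of Theorem 3

Write $\zeta=\xi+i\eta$. For $K<1$ put
$$\delta=1-2\rho=\frac{1-K^2}{1+K^2},\qquad\ell=\log\frac1\delta,$$
so that $\delta\sim1-K$ as $K\uparrow1$. Both bounds use the map
$$T(\sigma)=\frac{\sigma^2-1}{\sqrt{1+\sigma^2}}=\sqrt2\Big(u-\frac1u\Big),\qquad u=\sqrt{\frac{1+\sigma^2}2},\qquad\operatorname{Re}\sigma>0.$$
Here $u$ ranges over the right half-plane minus $(0,1/\sqrt2]$. So $T$ is a conformal map onto the plane with three slits removed, namely $(-\infty,-1]$ and $\pm i[2\sqrt2,\infty)$. We have $T(1)=0$, and $\operatorname{Re}T>0$ exactly when $|1+\sigma^2|>2$.

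At a boundary point $\sigma=iy$ the modulus of $T$ is
$$t(y)=\frac{1+y^2}{\sqrt{|1-y^2|}}.$$
The range $|y|<1$ corresponds to the horizontal slit. The ranges $1<|y|<\sqrt3$ and $|y|>\sqrt3$ correspond to the left and right sides of the vertical slits.

### 5.1 Lower bound on $\alpha$

**Lemma 9.** Let $0<\delta<1$ and $b\in\mathbb R$. Let $w$ be subharmonic on $\mathbb C$ and bounded above on $|\xi|\le1$. Suppose that $w$ is at most $1$, $0$ and $-\delta$ on the lines $\xi=-1$, $0$ and $1$ respectively, and that $w(\xi)\le b+\xi^2/2$ on $[-1,0]$. Then
$$\frac b2-w(0)\ge\kappa(\delta):=\sup_{0<a\le1/3}\Big\{\frac2\pi\delta a-\frac8{\pi^3}a^2\log\frac1a-4a^2\Big\}.$$

*Proof.* Since $2\sqrt2a<1$, the function $\zeta(\sigma)=\frac2\pi\arctan(aT(\sigma))$ is analytic on the right half-plane, with values in the strip $|\xi|<1$. So $w\circ\zeta$ is subharmonic and bounded above. By the extended maximum principle (Ransford, 1995), $w(0)=w(\zeta(1))$ is at most the integral of the boundary bounds against $dy/(\pi(1+y^2))$. Apart from finitely many points, the boundary has four parts.

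- The set $|y|<1$ has measure $\frac12$ and is mapped into $[-1,0]$. For $0\le y<1$ we have $t(y)^2/(1+y^2)\le1/(1-y)$. The contribution is therefore at most
$$\frac b2+\frac4{\pi^3}\int_0^1\min\Big\{\frac{a^2}{1-y},\frac{\pi^2}4\Big\}dy\le\frac b2+\frac8{\pi^3}a^2\log\frac1a+\frac{a^2}\pi.$$
- Points with $|y|>1$ and $at(y)<1$ are mapped to $\xi=0$. They contribute at most zero.
- Points with $1<|y|<\sqrt3$ and $at(y)>1$ are mapped to $\xi=-1$. They satisfy $|y|-1<8a^2$, so they contribute at most $8a^2/\pi$.
- Points with $|y|>\sqrt3$ and $at(y)>1$ are mapped to $\xi=1$. They include all $|y|>1/a$, so they contribute at most $-\frac2\pi\delta\arctan a\le-\frac2\pi\delta a+a^3$.

Adding these and using $9a^2/\pi+a^3\le4a^2$ proves the lemma. ∎

Let $K<1$, and take an admissible triple with $x_0>0$. The function
$$w(\zeta)=\frac{v(x_0(1+\zeta))-c}{x_0^2}-\xi$$
satisfies the hypotheses of Lemma 9 with $b=\frac12-(1+c)/x_0^2$. Indeed, (A1) and $c\ge0$ give the bounds on $\xi=\pm1$, (A3) gives the bound on $\xi=0$, and (A2) gives the bound on the real axis. Hence
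$$J=\tfrac12+x_0^2\big(\tfrac b2-w(0)\big)\ge\tfrac12+\kappa x_0^2.$$
The bound $J\ge\frac12+\kappa x_0^2$ also holds when $x_0=0$. In addition, (A2) gives $J\ge1-x_0^2/4$.

Taking $a$ small shows that $\kappa(\delta)>0$. Averaging the two bounds on $J$ with weights proportional to $1$ and $4\kappa$ gives
$$\alpha(K)\ge\frac12+\frac{2\kappa}{1+4\kappa}>\frac12.$$
As $\delta\to0$, the choice $a=\pi^2\delta/(8\ell)$ gives $\kappa\ge(\frac\pi8+o(1))\delta^2/\ell$. This is the required lower bound.

### 5.2 A matching construction

**Lemma 10.** If $\ell\ge7$, there is a subharmonic function $w$ on $\mathbb C$ with $w(0)=-\pi\delta^2/(8(\ell-2))$ and
$$w\le-\delta\xi\ \text{ for }\xi\ge0,\qquad w\le|\xi|\ \text{ for }\xi\le0,\qquad w(\xi)\le\xi^2/2\ \text{ on }\mathbb R.\tag{18}$$

We first finish the proof of Theorem 3. Take $x_0=\sqrt2$, $c=0$ and
$$v(z)=2(w(\zeta)+\xi),\qquad\zeta=z/\sqrt2-1.$$
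Conditions (A2) and (A3) follow at once from (18). For (A1), we have $v\le0$ when $\xi\le0$, and $v\le4\rho\xi\le\rho(1+\xi)^2$ when $\xi\ge0$. Thus
$$\alpha(K)\le\frac12-2w(0)=\frac12+\frac{\pi\delta^2}{4(\ell-2)}.$$
For $K\ge1$ we have $\rho\ge\frac12$. The same triple with $w\equiv0$ is then admissible, and its value is $\frac12$. This proves Theorem 3, given the lemma.

*Proof of Lemma 10.* We build a function $G$ that satisfies (18) but fails to be subharmonic near the origin, and then subtract a nonnegative correction. The distributional Laplacians of both are carried by the imaginary axis and the negative real axis. Their densities with respect to length are the jumps of the normal derivatives. We write these densities as functions of $t=|\zeta|$.

*Step 1: the function $G$.* For $r>0$ let $G_r(\zeta)=|\operatorname{Re}\sqrt{\zeta^2-r^2}|\,\mathbf 1\{\xi\le0\}$. This function is continuous, nonnegative and harmonic where it is positive, so it is subharmonic. Its Laplacian has density $t/\sqrt{t^2+r^2}$ on the imaginary axis and $2t/\sqrt{r^2-t^2}$ on $(-r,0)$. Define
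$$G(\zeta)=\frac2\pi\int_0^\infty G_r(\zeta)\frac{dr}{1+r^2}-\delta\max\{\xi,0\}.$$
We have $G_r\le|\xi|$, and $\int_0^\infty G_r(\xi)\,dr=\pi\xi^2/4$ for real $\xi\le0$. So $G$ satisfies (18).

The Laplacian of $G$ has density $n_1(t)-\delta$ on the imaginary axis and $2n_2(t)$ on the negative axis, where $n_1$ is increasing and
$$\min\{n_1(t),n_2(t)\}\ge n(t):=\frac{2t}\pi\int_t^\infty\frac{dr}{(r+t)(1+r^2)}.$$
We need two bounds:
$$n(t)\ge\frac{2t}\pi\Big(\log\frac1t-2\Big)\quad(t\le1),\qquad n(t)\ge\frac1{4\pi}\min\Big\{t,\frac1t\Big\}.\tag{19}$$
For the first, integrate over $[t,1]$ and use $1/(1+r^2)\ge1-r^2$. For the second, bound the denominator by $4r^3$ when $t\ge1$, and note that $n(t)/t$ is decreasing.

*Step 2: the correction.* Define $Y(T(\sigma))=-\operatorname{Re}\frac{\sigma^3}{1+\sigma^2}$, and extend $Y$ continuously by zero on the slits. Put
$$E=Y_0-Y,\qquad Y_0(\zeta)=\begin{cases}-\xi,&\xi\ge0,\\|\xi\eta|/2,&\xi\le0.\end{cases}$$
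Then $E(0)=\frac12$. We claim that $E\ge0$.

The function $E$ is harmonic in the right half-plane and in each open left quadrant. It is bounded in the right half-plane, because $|1+\sigma^2|>2$ there, and both $T(\sigma)$ and $\sigma^3/(1+\sigma^2)$ equal $\sigma+O(1)$. In the upper left quadrant, $\sigma$ is bounded, $\operatorname{Im}\sigma>0$, and
$$E=\operatorname{Re}\frac{\sigma^3+i(\sigma^2-1)^2/4}{1+\sigma^2}.$$
The numerator vanishes at $\sigma=i$, so $E$ is bounded there too. The lower left quadrant is symmetric.

On the boundaries of these three regions $E=-Y$. This vanishes on the slits, and it is positive on $(-1,0)$, where $\sigma\in(0,1)$. On the rest of the imaginary axis $|1+\sigma^2|=2$, so $|\sigma|^2\le3$ and
$$-4Y=\operatorname{Re}\big(\sigma^3(1+\bar\sigma^2)\big)=(3-|\sigma|^2)\operatorname{Re}\sigma\ge0.$$
The maximum principle for bounded harmonic functions proves the claim.

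*Step 3: the Laplacian of the correction.* Differentiating gives $Y_\xi-iY_\eta=-\sigma/\sqrt{1+\sigma^2}$. In particular, $Y$ is locally Lipschitz. Put $W(y)=|y|/\sqrt{|1-y^2|}$. On each side of the horizontal slit, $Y$ increases away from the slit at rate $W$. On each side of a vertical slit, $Y_\xi=-W$.

For $|y|\le\sqrt3$ and $t=t(y)$,
$$\frac{t^2}4-W^2=\frac{(1+y^2)^2}{4t^2}\le\frac4{t^2},\qquad\text{so}\qquad0\le\frac t2-W\le\frac8{t^3}.\tag{20}$$
Let $e_1$ and $e_2$ be the densities of the Laplacian of $E$ on the imaginary axis and on the negative axis. We have $e_2=t$ for $t<1$ and $e_2=t-2W$ for $t>1$. Likewise $e_1=t/2-1$ for $t<2\sqrt2$, and
$$e_1=t/2-1-W_{\rm left}+W_{\rm right}\qquad(t>2\sqrt2),$$
where $W_{\rm left}\ge\sqrt{3/2}\ge W_{\rm right}$. Together with (20), these formulas give
$$1+e_1(t)\le\min\{t/2,\,2\},\qquad e_2(t)\le\min\{t,\,16/t^3\}.\tag{21}$$

*Step 4: combining the two.* Put $\Lambda=\frac2\pi(\ell-2)\ge3$ and $a=\delta/(2\Lambda)$, and define
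$$w(\zeta)=G(\zeta)-\delta a\,E(\zeta/a).$$
Since $w\le G$, the bounds (18) hold. Also $w(0)=-\delta a/2$, which is the stated value. The function $w$ is continuous, so it is subharmonic if its Laplacian is nonnegative. By (21), it suffices to check that
$$n_1(t)\ge\min\{\Lambda t,\,2\delta\},\qquad n_2(t)\ge\min\Big\{\Lambda t,\,\frac{\delta^4}{\Lambda^3t^3}\Big\}.$$
For $t\le\delta$, (19) gives $n(t)\ge\Lambda t$, and both inequalities hold. For $t\ge\delta$ we have $n_1(t)\ge n_1(\delta)\ge\Lambda\delta\ge2\delta$. In the same range (19) gives $n_2(t)\ge\delta^4/(4\pi t^3)$, which suffices because $\Lambda^3>4\pi$. ∎

## 6. Proof of Corollaries 6 and 7

*Proof of Corollary 6.* As in Jung and Gao (2026), we combine a two-point argument with a minimum distance estimator.

The lower bound is the argument of Chen, Gao and Ren (2018). Suppose $\mathrm{TV}(f,g)\le\epsilon$, and define $Q$ by
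$$\epsilon Q=(1-\epsilon)(g-f)_++\big(\epsilon-(1-\epsilon)\mathrm{TV}(f,g)\big)\varphi.$$
Define $Q'$ in the same way with $f$ and $g$ exchanged. Then $(1-\epsilon)f+\epsilon Q=(1-\epsilon)g+\epsilon Q'$, so every estimator has risk at least $H^2(f,g)/4$. Theorem 2 gives the lower bound.

For the upper bound, fix $K'>K$. By (7), each $f\in\mathcal P_{sub}(K)$ is within $\epsilon$ in $L_1$ of a Hermite sum with $O(L^d)$ bounded coefficients. So the class contains an $O(\epsilon)$-net $\{f_i\}$ in TV whose size has logarithm $O(L^{d+1})$. Let $P_n$ be the empirical distribution. Yatracos's minimum distance estimator on this net satisfies
$$\mathrm{TV}(\hat f,f)\le3\min_i\mathrm{TV}(f_i,f)+2\max_A\Big|P_n(A)-\int_Af\Big|,$$
where $A$ ranges over the sets $\{f_i>f_j\}$ (Devroye and Lugosi, 2001, Chapter 6).

Contamination changes each probability by at most $\epsilon$. Since $n\ge\epsilon^{-2}$, Hoeffding's inequality and a union bound give $\mathrm{TV}(\hat f,f)\lesssim\epsilon L^{(d+1)/2}$ with probability at least $1-\epsilon^2$. As $\hat f\in\mathcal P_{sub}(K)$, Theorem 2 bounds the risk by $\epsilon^{2\alpha+o(1)}+2\epsilon^2$. ∎

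*Proof of Corollary 7.* With $p_N$ as in Section 3, put $q_j=p_{2Dj+1}$ for $j\ge1$, and $q_\infty=g_*$. Let $t_j=\mathrm{TV}(q_j,g_*)$ and $u_j=\|q_j-g_*\|_{L_2(1/g_*)}$. By (8) and (9), for a large fixed integer $D$ both sequences are at most one, and their consecutive ratios lie in $[c_0,\frac12]$ for some $c_0>0$. With $1\le j\le\infty$, define
$$\mathcal P=\{q_j\},\qquad\mathcal P'=\{g_*+t_j(p_1-g_*)\},\qquad\mathcal P''=\{g_*+u_j(p_1-g_*)\}.$$
Each class is a convergent sequence together with its limit, and lies in the convex set $\mathcal P_{sub}(K)$. By (8), $H$ is equivalent on all three to the $L_2(1/g_*)$ distance. For $i<j\le\infty$, the triangle inequality gives
$$\mathrm{TV}(q_i,q_j)\asymp t_i\asymp t_i-t_j,\qquad H(q_i,q_j)\asymp u_i\asymp u_i-u_j.$$
This proves both bi-Lipschitz statements. By (9), it also shows that $\mathrm{TV}=H^{1/\beta+o(1)}$ on $\mathcal P$ as $H\to0$.

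Each class has an element whose Hellinger distance from $g_*$ is of order $n^{-1/2}$ and at most $\frac12n^{-1/2}$. Le Cam's two-point method gives the three lower bounds.

For the upper bound on $\mathcal P$, maximize the likelihood over $\{q_1,\dots,q_n,q_\infty\}$. Suppose the true density is in this list. An alternative at Hellinger distance $H$ has at least its likelihood with probability at most $(1-H^2/2)^n$. So the squared Hellinger error exceeds $C\log n/n$ with probability at most $(n+1)n^{-C/2}$. For large $C$, the TV risk is therefore at most $n^{-1/(2\beta)+o(1)}$. A true density outside the list is within $2^{-n}$ of $q_\infty$ in TV, which changes the risk by at most $(n+1)2^{-n}$. ∎

## Appendix A. Proof of Theorem 5

Let $\Pi_N$ be the orthogonal projection onto $\mathcal H_N=\operatorname{span}\{h_k:|k|\le N\}$, and put $R=\sqrt{2N}$. Call a function *negligible* if its $L_1$ and $L_2$ norms are $O(N^{-j})$ for every $j$. Fix $\gamma\in(0,1)$ and a smooth, even, real cutoff $\chi_0$ that equals one on $B_2(1+\gamma)$ and is supported in $B_2(1+2\gamma)$. Let $S_R$ be the Fourier multiplier $\chi_0(\omega/R)$. Its operator norms on $L_1$ and $L_2$ do not depend on $R$.

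**Lemma 11.**

(a) Uniformly over $P\in\mathcal H_N$ with $\|P\|_2\le1$, both $P\,\mathbf 1\{\|x\|>(1+\gamma)R\}$ and $P-S_RP$ are negligible.

(b) Let $\chi$ be smooth with compact support in the open unit ball. If $G=\chi(\cdot/R)$ or $\hat G=\chi(\cdot/R)$, then $G-\Pi_NG$ is negligible.

*Proof.* (a) The Cauchy–Schwarz inequality and (2) give
$$|P(x)|^2\le C_u\exp(uR^2-\|x\|^2\tanh u).$$
Choose $u$ so small that $(1+\gamma)^2\tanh u>u$. This proves the first claim. A derivative of $\hat P$ of order $j$ lies in $\mathcal H_{N+j}$ and has norm $O(N^{j/2})$, so it obeys the same bound up to a power of $N$. Thus the Fourier transform of $P-S_RP$ is exponentially small in the Sobolev norm of order $d$. That norm controls the $L_1$ and $L_2$ norms of $P-S_RP$.

(b) Let $G=\chi(\cdot/R)$, $|k|>N$ and $\lambda=2|k|+d>R^2$. Since $(\lambda-\|x\|^2)h_k=-\nabla^2h_k$, integration by parts gives
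$$\langle G,h_k\rangle=\langle\mathcal L^jG,h_k\rangle,\qquad\mathcal LG=-\nabla^2\frac G{\lambda-\|x\|^2}.$$
In the variable $y=x/R$, the function $(1-R^2\|y\|^2/\lambda)^{-1}$ and each of its derivatives are bounded on the support of $\chi$, uniformly in $N$ and $k$. Hence $|\langle G,h_k\rangle|\le C_jR^{d/2}\lambda^{-j}$ for every $j$. Summing over $|k|>N$ and using $\|h_k\|_1\lesssim(1+|k|)^{d/4}$ proves the claim. The Fourier transform changes the moduli of the Hermite coefficients only by a constant factor, which gives the other case. ∎

*Upper bounds.* Let $\|f-g\|_2=\epsilon$. For $\mathcal P_{sub}(K)$, fix $K'>K$ and take $N=\lceil(1+\gamma)L/\tau'\rceil$. For $\mathcal P_{com}(M)$, set $s'=1$ and take $N=\lceil2(1+\gamma)L/\log L\rceil$. The function
$$G(x)=\epsilon^{-1}s'^{d/4}(f-g)(\sqrt{s'}x)$$
satisfies $\|G\|_2=1$, $\int G=0$ and $\|f-g\|_1/\|f-g\|_2=s'^{d/4}\|G\|_1$.

In the subgaussian case, (7) bounds its Hermite coefficients by $C\epsilon^{-1}e^{-\tau'|k|}$. In the bounded case, (5) bounds them by $C\epsilon^{-1}(dM^2)^{|k|/2}/\sqrt{|k|!}$. In both cases the $L_1$ and $L_2$ norms of $G-\Pi_NG$ are at most $\epsilon^{\gamma+o(1)}$, so this function is negligible. Lemma 11(a) and the Cauchy–Schwarz inequality give
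$$\|G\|_1\le\sqrt{V_d}\,((1+\gamma)R)^{d/2}+o(1).$$
Also $G-S_RG$ is negligible, and $S_RG$ is real, has mean zero, and has spectrum in $B_2((1+2\gamma)R)$. By the definition of $A_d$ and scaling,
$$1-o(1)\le A_d\,((1+2\gamma)R)^{d/2}\|G\|_1.$$
Letting $\epsilon\to0$, and then $\gamma\downarrow0$ and $K'\downarrow K$, proves the upper bounds in the first two rows.

For $\mathcal P_{all}$, take $R=\sqrt{2L}$ and write
$$(I-S_R)(f_\mu-f_\nu)=(\mu-\nu)*(\varphi-S_R\varphi).$$
By the Sobolev bound used in Lemma 11(a), the $L_1$ and $L_2$ norms of this function are at most $L^C\epsilon^{(1+\gamma)^2}$. Applying the definition of $A_d$ to $S_R(f_\mu-f_\nu)$ gives the upper bound in the third row.

*Lower bounds.* We first choose a real, mean-zero function $G$ of one of the two forms in Lemma 11(b).

For the first ratio, let $G=\chi(\cdot/R)$. Here $\chi$ is odd in $x_1$ and approximates $\operatorname{sign}(x_1)\mathbf 1_{B_2(1)}$ so well that
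$$\|G\|_1/\|G\|_2\ge(1-\gamma)\sqrt{V_d}\,R^{d/2}.$$

For the second ratio, take a near-maximizer $g_0$ in the definition of $A_d$. Fix a real Schwartz function $\psi$ with spectrum in $B_2(\frac12)$, $\psi(0)=1$ and $\int\psi\ne0$. Put
$$g_t(x)=g_0((1-t)x)\,\psi(tx)-c_t\psi(x),$$
where $c_t$ makes the integral zero. As $t\downarrow0$, we have $c_t\to0$ and $g_t\to g_0$ in $L_1$ and $L_2$. The transform $\hat g_t$ is smooth and supported in $B_2(1-t/2)$. So for a small fixed $t$, the choice $\hat G=\hat g_t(\cdot/R)$ gives
$$\|G\|_2/\|G\|_1\ge(1-\gamma)A_dR^{d/2}.$$

In either case, normalize so that $\|G\|_2=1$, and write $\Pi_NG=\sum_kp_kh_k$, with $p_k=0$ for $|k|>N$. We now realize this function through a signed measure.

For $\mathcal P_{sub}(K)$, fix $K'<K$ and take $N=\lfloor(1-\gamma)L/\tau'\rfloor$. By (4) at $K'$, there is a signed measure $m$ with $f_m=2\epsilon(\Pi_NG)(\cdot/\sqrt{s'})$. Its density is bounded in absolute value by
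$$C\epsilon N^de^{\tau'N}e^{-\|\theta\|^2/2K'^2}=o(1)\,e^{-\|\theta\|^2/2K'^2}.$$
For small $\epsilon$, the pair (12) is therefore $K$-subgaussian.

For $\mathcal P_{com}(M)$, set $s'=1$ and take $N=\lfloor2(1-\gamma)L/\log L\rfloor$. The coefficients of a polynomial of degree at most $2N$ are bounded by $C^N$ times its maximum on $[-M/\sqrt d,M/\sqrt d]^d$. This follows by expanding it in products of Chebyshev polynomials. By the Hahn–Banach and Riesz theorems, there is a signed measure $m$ on this cube with
$$\int\theta^ke^{-\|\theta\|^2/4}\,m(d\theta)=2\epsilon(4\pi)^{d/4}\sqrt{2^{|k|}k!}\;p_k\qquad(|k|\le2N)$$
and $\|m\|\le\epsilon C^N\sqrt{N!}=\epsilon^{\gamma+o(1)}$. By (5), the Hermite coefficients of $f_m$ and $2\epsilon\Pi_NG$ agree through degree $2N$. Again by (5), the remaining terms have total $L_1$ and $L_2$ norms at most $\epsilon C^N\sqrt{N!/(2N)!}$. So they form $\epsilon$ times a negligible function.

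In both cases, Lemma 11(b) and $\int G=0$ show that $\int f_m=\epsilon\,O(N^{-j})$ for every $j$. The pair (12) thus satisfies
$$f_\mu-f_\nu=2\epsilon\,G(\cdot/\sqrt{s'})+\epsilon\cdot(\text{a negligible function}).$$
Since $\|G\|_1$ is a constant times a power of $N$, the ratio of the $L_1$ norm to the $L_2$ norm is $(1+o(1))s'^{d/4}\|G\|_1$. The $L_2$ norm exceeds $\epsilon$. Replacing $\mu$ by a convex combination of $\mu$ and $\nu$ makes it exactly $\epsilon$ and leaves the ratio unchanged.

Letting $\epsilon\to0$, and then $\gamma\downarrow0$ and $K'\uparrow K$, proves the lower bounds in the first two rows. The lower bound in the third row follows from the second, because $s\tau\to1$ as $K\to\infty$. ∎
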